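\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ex}{\operatorname*{\mathbf E}}
\newcommand{\Ball}{\mathsf{Ball}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\Advp}{\mathsf{Adv}^{\mathrm{pl}}}
\newcommand{\Ins}{\mathsf{Ins}}
\newcommand{\Sur}{\mathsf{Sur}}
\newcommand{\Priv}{\mathsf{Priv}}
\newcommand{\eps}{\varepsilon}

\title{Lifting the Curse of Concentration in Robust Learning:\\
Immunity to Poisoning at the Price of Privacy}
\author{Claude}
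\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A poisoning adversary replaces a few training examples in order to give the learned model a property of its choosing. Mahloujifar, Diochnos and Mahmoody showed that, by concentration of measure, $\widetilde O(\sqrt m)$ replacements out of $m$ force any property that a deterministic learner exhibits with probability $1/\mathrm{poly}(m)$. We determine the cost of \emph{immunity}: no property can be made noticeably more likely, even by an unbounded adversary who sees the data and the learner's coins. For every statistical task, the sample complexity of immunity to one poisoned example equals that of approximate differential privacy, up to a logarithmic factor.

Every private learner with $n$ examples can be turned into a learner with $O(bn)$ examples whose output, with probability $0.99$ over its public coins, is unchanged by every replacement of $b$ examples. The known route through replicability needs $\widetilde O(bn^2)$ examples, and our bound is optimal up to a logarithm. Conversely, if a task needs $n$ examples privately and a learner uses $m\ll n$, then a single correctly labeled example raises the probability of some property from $\widetilde O(m/n)$ to above $1/2$.

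For PAC learning we find the optimal advantage of the adversary. If the Littlestone dimension is infinite, it is close to $1$ already for $b=1$. For every other nontrivial class, the optimal advantage for learners with $N$ public seeds is $\Theta(\min\{1,b/\sqrt m\}/N+b/m)$.
\end{abstract}

\tableofcontents

\section{Introduction}

A learner receives a training set $T$ of $m$ independent examples, tosses coins $r$, and outputs a hypothesis $L_r(T)$. A poisoning adversary with budget $b$ replaces up to $b$ of the examples. Its goal is described by a set $B$ of hypotheses, such as those that contain a backdoor, mistreat a subpopulation, or misclassify a chosen input. Its advantage is
\[
\Pr[L_r(T')\in B\text{ for some $T'$ within $b$ replacements of }T]-\Pr[L_r(T)\in B].
\]
A defender rarely knows $B$ in advance, so we call a learner \emph{immune} if the advantage is small for every $B$. The poisoned set $T'$ may depend on $r$. The model therefore covers deterministic learners, as well as training procedures whose seed is published or leaked.

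Mahloujifar, Diochnos and Mahmoody~\cite{MDM19} found a general obstacle to immunity. The training set is a point in a product space, and product spaces are concentrated. Hence, for a deterministic learner, any $B$ of probability $1/\mathrm{poly}(m)$ can be made almost certain with $\widetilde O(\sqrt m)$ correctly labeled replacements. Later work made this attack run in polynomial time~\cite{MM19,EMM20}. These results leave open whether $\sqrt m$ is the right scale, and whether randomness helps when the adversary can see it. The question of~\cite{MDM19} about the inherent limits of defenses thus takes the following form.
\begin{quote}
\emph{Which learning tasks have an immune learner, and how many examples does immunity cost?}
\end{quote}

\paragraph{Related prior work.}
Differential privacy~\cite{DMNS06} limits poisoning when the coins are \emph{secret}, as observed by Ma, Zhu and Hsu~\cite{MZH19}. It gives no such guarantee once the coins are known. For example, a noisy mean with known noise is as easy to move as the mean itself. For \emph{pure} privacy this is easy to repair by sampling the output with exponential clocks. Approximate privacy solves more tasks with fewer examples, but it allows an exceptional event for each neighboring training set, and the adversary can search all the neighbors for one whose exceptional event has occurred.

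The best general defense that we can assemble from known results goes through replicability~\cite{ILPS22}. Bun et al.~\cite{BGH23} turn a private learner with $n$ examples into a replicable one with $\widetilde O(n^2)$ examples; see also~\cite{KKMV23}. A plurality vote over $O(b)$ disjoint batches, as in partition aggregation~\cite{LF21}, is then immune and uses $\widetilde O(bn^2)$ examples. This route cannot be improved in general, because the quadratic cost of replicability is necessary~\cite{BGH23}.

In the other direction, propose-test-release~\cite{DL09,TS13} gives privacy for a function that is typically constant on balls of radius about $\log(1/\delta)/\eps$. It does not apply at radius one, or to a learner whose output can be changed a little. Reductions from robustness to privacy are also known for parameter estimation~\cite{HKMN23,AUZ23}. They use the geometry of the parameter space.

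\paragraph{Other notions of robustness to poisoning.}
Much of the literature protects one kind of property. The nasty noise model~\cite{BEK02} concerns the risk of the hypothesis. Work on targeted poisoning~\cite{GKM21,BHQS21,HKM22,CKMW25} concerns its prediction on a typical test point, and~\cite{CKMW25} treats public coins in that setting. These properties can be protected for every class of finite VC dimension. We follow the attack of~\cite{MDM19} in allowing arbitrary properties.

\subsection{Our Results}

We show that immunity and approximate differential privacy have the same sample complexity. In the informal statements, ``private with $n$ examples'' means $(1,\gamma/n)$-differentially private for a small constant $\gamma$, and we suppress changes in the failure probability.

\begin{theorem}[Informal]\label{thm:inf1}
If a task has a private learner with $n$ examples, then for every $b$ it has a learner with $O(bn)$ examples and the following guarantee. For every training set, with probability $0.99$ over the coins, no replacement of $b$ examples changes the output.
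\end{theorem}

The formal version is Theorem~\ref{thm:defense}. The learner tolerates a constant fraction $\Omega(1/n)$ of arbitrary corruptions, and the model it returns under attack is identical to the one it returns on clean data. As an example, the mean of a distribution on $\{0,1\}^d$ can be estimated to constant $\ell_\infty$ error with this guarantee from $\widetilde O(b\sqrt d)$ examples, by starting from the Gaussian mechanism. Purely private and replicable estimators both need $\widetilde\Omega(d)$ examples~\cite{HT10,BGH23}.

The idea is to run the private learner on a random subsample, and to give each hypothesis $h$ the probability that remains after the $b$ examples \emph{most helpful to $h$} have been struck out. The examples struck out depend on $h$. Poison cannot raise this weight above the clean probability of $h$, and it cannot lower it by more than striking out $2b$ clean examples does. One pair of bounds therefore holds for all poisoned training sets at once. Privacy shows that the two bounds have almost the same total mass. Otherwise the output would point to a short list of examples that probably meets the subsample.

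\paragraph{Attacks with one poisoned example.}
The converse holds against a very weak adversary.

\begin{theorem}[Informal]\label{thm:inf2}
Suppose that private learners for a task need $n$ examples. For every learner with $m$ examples, there are a data distribution and a property of probability $O((m/n)\log n)$ that can be forced with probability above $1/2$ by replacing one example. The adversary only tries out fresh examples from the data distribution.
\end{theorem}

The formal versions are Theorem~\ref{thm:attack} and Corollary~\ref{cor:main}. The factor in sample size that a learner saves by not being private becomes, up to a logarithm, the factor by which one poisoned example amplifies some property. To prove this, we show that if the attack fails, then the output can be guessed in a few tries from any $m-1$ of the examples. This again makes the weights above large, and large weights yield a private learner.

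\paragraph{The role of concentration.}
The attack of~\cite{MDM19} applies to our learner once its coins are fixed. There is no conflict with Theorem~\ref{thm:inf1}: when the tolerated budget passes the square root of the sample size, concentration forces the output to be essentially determined by the coins and the distribution. This gives a short proof that privacy implies replicability (Corollary~\ref{cor:rep}). For PAC learning we can say exactly when $\sqrt m$ is the right scale.

\begin{theorem}[Informal]\label{thm:inf3}
If a class has infinite Littlestone dimension, one poisoned example gives advantage close to $1$ against every PAC learner. For every other nontrivial class, the optimal advantage for learners with $m$ examples and $N$ equally likely seeds is
\[
\Theta\left(\frac1N\min\Big\{1,\frac b{\sqrt m}\Big\}+\frac bm\right).
\]
\end{theorem}

The formal version is Theorem~\ref{thm:pac}. The largest tolerable budget is thus $0$ for classes such as thresholds and halfspaces. For Littlestone classes it is $\Theta(\sqrt m)$ for deterministic learners, and $\Theta(m)$ with a constant number of public random bits.

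\paragraph{Scope of the results.}
Our defenses are efficient in samples but not in time (see Remark~\ref{rem:time}). For $b>1$, the bound $O(bn)$ is optimal up to a logarithm in the worst case over tasks (Theorem~\ref{thm:tight}), though particular tasks can be cheaper. The property in Theorem~\ref{thm:inf2} is produced by a random choice, and it need not involve a large risk. Finally, that theorem needs the coins to be visible. With secret coins, any learner can be made immune by running it on a small secret subsample.

\section{Preliminaries}

\subsection{Basic Notation}

We write $[m]=\{1,\dots,m\}$. For $T\in\cZ^m$, the set $\Ball_b(T)$ consists of the tuples that differ from $T$ in at most $b$ positions, and $T^{i\gets z}$ is $T$ with its $i$th entry replaced by $z$. For $A\subseteq\cZ^m$, we let $A_b$ be the union of the balls of radius $b$ around the points of $A$. Budgets are positive integers. The sets of examples and hypotheses are countable, and no bound depends on their sizes.

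\subsection{Tasks, Poisoning and Privacy}

\begin{definition}[Tasks and learners]
A \emph{task} consists of a set $\cZ$ of examples, a set $\cH$ of hypotheses, a family $\cD$ of distributions on $\cZ$, and a set of \emph{good} hypotheses for each $D\in\cD$. A \emph{learner} with $m$ examples is a family of maps $L_r\colon\cZ^m\to\cH$ indexed by random coins $r$, which are independent of the data. It has \emph{failure probability} at most $\beta$ if, for every $D\in\cD$ and $T\gets D^m$, the hypothesis $L_r(T)$ is good with probability at least $1-\beta$.
\end{definition}

\begin{definition}[Advantage and instability]
The \emph{advantage} of budget-$b$ adversaries against $L$ is
\[
\Adv_b(L)=\sup_{D\in\cD,\,B\subseteq\cH}\Big(\Pr[\exists\,T'\in\Ball_b(T):L_r(T')\in B]-\Pr[L_r(T)\in B]\Big),
\]
where the probabilities are over $r$ and $T\gets D^m$. The \emph{plausible} advantage $\Advp_b(L)$ is defined in the same way, with the entries of $T'$ restricted to the support of $D$. The \emph{instability} of $L$ at $T$ is
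\[
\Ins_b(L,T)=\Pr_r[\exists\,T'\in\Ball_b(T):L_r(T')\ne L_r(T)],
\]
and $\Ins_b(L)=\sup_{D\in\cD}\Ex_{T\gets D^m}\Ins_b(L,T)$.
\end{definition}

In a classification task, a plausible adversary uses only correct labels, as in~\cite{MDM19}.

\begin{lemma}\label{lem:advins}
$\Advp_b(L)\le\Adv_b(L)\le\Ins_b(L)\le4\Adv_b(L)$.
\end{lemma}
\begin{proof}
Only the last inequality needs an argument. Put each hypothesis in $B$ independently with probability $1/2$. If $L_r(T')\neq L_r(T)$, then with probability $1/4$ the first is in $B$ and the second is not. Averaging over $B$ proves the claim.
\end{proof}

\begin{definition}[Differential privacy]
A randomized algorithm $L$ is \emph{$(\eps,\delta)$-private} if
$\Pr_r[L_r(T)\in B]\le e^\eps\Pr_r[L_r(T')\in B]+\delta$ for all $T$, all $T'\in\Ball_1(T)$, and all sets $B$ of outputs.
\end{definition}

We use the standard facts that privacy is preserved by post-processing and by running private algorithms on disjoint parts of the input.

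\subsection{Two Bounds for Product Spaces}

\begin{lemma}[{\cite[Proposition 2.1.1]{Tal95}}]\label{lem:tal}
If $\mu=D^m$ and $\mu(A)>0$, then $\mu(A_b)\ge1-e^{-b^2/m}/\mu(A)$.
\end{lemma}

The next bound is a form of the blowing-up lemma~\cite{AGK76} for small budgets. We need its constant to be independent of $D$, so we include a proof in Appendix~\ref{app}.

\begin{lemma}\label{lem:blow}
If $D$ has finite support, $\mu=D^m$ and $\mu(A)=1/2$, then
$\mu(A_b)\ge\frac12+\min\big\{\frac14,\frac{3b}{32\sqrt{m+1}}\big\}$.
\end{lemma}

\section{Defenses: Immunity to Poisoning from Privacy}

In this section we prove Theorem~\ref{thm:inf1}. We first define the quantity through which all our reductions pass.

\subsection{The Surviving Mass of a Learner}

\begin{definition}[Trimmed weights and surviving mass]\label{def:sur}
Let $L$ be a learner with $m$ examples, let $M\ge m$, and let $S\in\cZ^M$. Let $I=(I_1,\dots,I_m)$ be a uniformly random tuple of distinct indices from $[M]$, and let $S_I$ be the corresponding subsample. For an integer $j\ge0$, define
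\[
w_S^j(h)=\min_{R\subseteq[M],\ |R|\le j}\ \Pr_{I,r}[L_r(S_I)=h\text{ and }I\cap R=\emptyset],
\qquad
\Sur_j(S)=\sum_{h\in\cH}w_S^j(h).
\]
\end{definition}

The weights decrease with $j$. The vector $w^0_S$ is a probability distribution, and its average over $S\gets D^M$ is the output distribution of $L$ on $D^m$. If $R_h$ attains the minimum for $h$, then
\begin{equation}\label{eq:sur}
\Sur_j(S)=\Pr_{I,r}\big[I\cap R_{L_r(S_I)}=\emptyset\big].
\end{equation}
The sets $R_h$ depend on $S$, but not on $I$ or $r$.

\begin{lemma}[Nesting]\label{lem:nest}
If $S'\in\Ball_b(S)$, then $w_S^{j+b}\le w_{S'}^j$ pointwise for every $j\ge0$.
\end{lemma}
\begin{proof}
Let $R$ attain the minimum defining $w_{S'}^j(h)$, and let $F$ be the set of positions where $S$ and $S'$ differ. If $I$ avoids $F$, then $S_I=S'_I$. Hence
\[
w_S^{j+b}(h)\le\Pr[L_r(S_I)=h,\ I\cap(R\cup F)=\emptyset]\le\Pr[L_r(S'_I)=h,\ I\cap R=\emptyset]=w^j_{S'}(h).\qedhere
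\]
\end{proof}

We sample from these weights with exponential clocks, a standard tool for correlated rounding and padded decompositions~\cite{BNS13,MPX13}.

\begin{lemma}[From surviving mass to immunity]\label{lem:clock}
For every learner $L$ with $m$ examples, every $M\ge m$ and every $b$, there is a learner $L^*$ with $M$ examples such that, for every $S\in\cZ^M$,
\[
\Ins_b(L^*,S)\le1-\Sur_{2b}(S).
\]
Moreover, the law of $L^*(S)$ is within total variation distance $1-\Sur_{2b}(S)$ of $w_S^0$.
\end{lemma}
\begin{proof}
The coins of $L^*$ are independent exponential random variables $(E_h)_{h\in\cH}$ of mean one. On input $S$, it outputs
\[
\operatorname*{argmin}_{h}\ E_h/w_S^b(h),
\]
where division by zero gives $\infty$. If all weights vanish, it outputs a fixed hypothesis. For a nonzero summable weight vector, the minimizer exists and is unique almost surely, and its law is proportional to the weights.

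Fix $S$, and put $\ell=w_S^{2b}$ and $u=w_S^0$. By Lemma~\ref{lem:nest}, every $S'\in\Ball_b(S)$ satisfies $\ell\le w_{S'}^b\le u$. For each $h$ with $\ell(h)>0$, consider the event
\[
\mathcal E_h=\big\{E_h/\ell(h)<E_g/u(g)\text{ for all }g\ne h\big\}.
\]
On $\mathcal E_h$, the hypothesis $h$ is the minimizer for every weight vector between $\ell$ and $u$. In particular, these events are disjoint, and on their union $L^*$ is constant on $\Ball_b(S)$. The variable $E_h/\ell(h)$ is exponential with rate $\ell(h)$. The minimum of its competitors is an independent exponential with rate $1-u(h)$. Therefore
\[
\sum_h\Pr[\mathcal E_h]=\sum_{h:\,\ell(h)>0}\frac{\ell(h)}{\ell(h)+1-u(h)}\ge\sum_h\ell(h)=\Sur_{2b}(S).
\]
On the same union, $L^*(S)$ equals the minimizer for the weights $u$, whose law is $w^0_S$. This proves the second claim.
\end{proof}

\subsection{Making a Private Learner Immune}

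\begin{theorem}[From privacy to immunity]\label{thm:defense}
Let $\gamma\in(0,1/2)$, and let $L$ be a $(1,\gamma/m)$-private learner with $m$ examples and failure probability at most $\beta$. For every $b$, there is a learner $L^*$ with $M=m+\lceil6bm/\gamma\rceil$ examples for which the following hold.
\begin{enumerate}
\item {\bf Immunity.} $\Ins_b(L^*,S)\le2\gamma$ for every $S\in\cZ^M$. In particular, $\Adv_b(L^*)\le2\gamma$.
\item {\bf Accuracy.} For every $D$, the output laws of $L^*$ on $D^M$ and of $L$ on $D^m$ are within total variation distance $2\gamma$. In particular, $L^*$ has failure probability at most $\beta+2\gamma$.
\end{enumerate}
\end{theorem}

The proof uses one more lemma. Its argument is the usual bound on membership inference against private algorithms.

\begin{lemma}[From privacy to surviving mass]\label{lem:dpsur}
If $L$ is $(1,\delta)$-private with $m$ examples, then for every $S\in\cZ^M$ and every $j$,
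\[
\Sur_j(S)\ge1-m\Big(\frac{ej}{M-m+1}+\delta\Big).
\]
\end{lemma}
\begin{proof}
Take the sets $R_h$ from~\eqref{eq:sur}. Fix $i\in[m]$ and condition on all entries of $I$ other than $I_i$. Then $I_i$ is uniform on a set $V$ of $M-m+1$ indices. Let $h^\circ$ be the output of $L$ when the $i$th entry of the subsample is replaced by a fixed element of $\cZ$. Its law does not depend on $I_i$. For each $v\in V$, privacy applied to the set $\{h:v\in R_h\}$ gives
\[
\Pr\big[v\in R_{L_r(S_I)}\mid I_i=v\big]\le e\Pr[v\in R_{h^\circ}]+\delta.
\]
Since $\sum_v\Pr[v\in R_{h^\circ}]\le j$, averaging over $v$ gives $\Pr[I_i\in R_{L_r(S_I)}]\le ej/|V|+\delta$. A union bound over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defense}]
Since $2e<6$, Lemma~\ref{lem:dpsur} gives $\Sur_{2b}(S)\ge1-2\gamma$ for every $S$. Apply Lemma~\ref{lem:clock}, and average over $S\gets D^M$ for Part~2.
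\end{proof}

\begin{remark}[Certificates]
The defender can check its own stability, even under attack. Run the construction with budget $2b$. On receiving $S'$, test whether some event $\mathcal E_h$ holds with $\ell=w_{S'}^{3b}$ and $u=w_{S'}^b$. If so, the output is constant on $\Ball_b(S')$. For a clean set $S$, Lemma~\ref{lem:nest} gives $w_S^{4b}\le\ell\le u\le w_S^0$ for all $S'\in\Ball_b(S)$. So with probability at least $\Sur_{4b}(S)$, the test passes on all these $S'$ simultaneously.
\end{remark}

For large budgets, the concentration argument of~\cite{MDM19} turns immunity into replicability. This recovers the quadratic reduction of~\cite{BGH23}, with no factor logarithmic in $m$.

\begin{corollary}[From concentration to replicability]\label{cor:rep}
Let $L^*$ be any learner with $M$ examples. For $D\in\cD$ and independent $S,S'\gets D^M$,
\[
\Pr[L^*_r(S)\ne L^*_r(S')]\le8\,\Ins_b(L^*)+16e^{-b^2/M}.
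\]
In Theorem~\ref{thm:defense}, the right side is at most $32\gamma$ for a choice of $b$ with $M=O(m^2\gamma^{-2}\log(1/\gamma))$.
\end{corollary}
\begin{proof}
Fix $r$, let $\mu=D^M$, and let $1-a$ be the largest measure of a level set of $L^*_r$. There is a union $A$ of level sets with $\mu(A)\ge1/2$ and $1-\mu(A)\ge a/4$. If $a\le1/2$, take the largest level set. Otherwise, collect level sets until their measure first reaches $1/4$. It is then below $3/4$, and we take the heavier of this union and its complement.

The output can be changed at every point of $A_b\setminus A$. By Lemma~\ref{lem:tal}, this set has measure at least $a/4-2e^{-b^2/M}$. Two independent samples give different outputs with probability at most $2a$. Averaging over $r$ proves the inequality. For the last claim, use $M\le8bm/\gamma$ and take $b=\lceil(8m/\gamma)\ln(1/\gamma)\rceil$.
\end{proof}

\begin{remark}[Running time]\label{rem:time}
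Under a cryptographic assumption, Bun et al.~\cite{BGH23} construct a task that has an efficient private learner and no efficient replicable one. By Corollary~\ref{cor:rep}, we therefore cannot expect a polynomial-time version of Theorem~\ref{thm:defense} for all tasks and budgets.
\end{remark}

\subsection{The Factor $b$ Is Necessary}

With secret coins, group privacy protects against $b$ replacements once $\eps\approx1/b$. One might hope that immunity is equally cheap whenever such strong privacy is cheap. The following task shows otherwise.

Fix an integer $W\ge2$ and $\delta\in(0,1/10]$, and let $k=\lceil20W/\delta\rceil$. For an unknown $v\in\{0,1\}^k$, an example from $D_v$ is a string in $\{0,1,*\}^k$ that shows each bit of $v$ independently with probability $1/W$ and has $*$ elsewhere. A hypothesis is a pair $(i,a)\in[k]\times\{0,1\}$, and it is good if $a=v_i$.

\begin{theorem}[Optimality of the defense]\label{thm:tight}
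The task above has the following properties.
\begin{enumerate}
\item For every $\eps\in(0,1]$, it has an $(\eps,\delta)$-private learner with $O((W+1/\eps)\log k)$ examples and failure probability at most $\delta$.
\item If $b\ge\log_2(10k)$, every learner with failure probability at most $1/10$ and $\Adv_b\le1/10$ uses at least $bW/6$ examples.
\end{enumerate}
\end{theorem}

Take $\delta=W^{-2}$ and let $W$ grow. Privacy with $\eps=1$, and even with $\eps=1/W$, then costs $n=O(W\log W)$ examples. Immunity costs $\Omega(bn/\log n)$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For Part~1 we use propose-test-release~\cite{DL09}. Let $m=\lceil C(W+1/\eps)\ln k\rceil$ for a large constant $C$. Call $T\in\cZ^m$ \emph{clear} if both of the following hold:
\begin{itemize}
\item some string is consistent with at least $3m/4$ of its examples;
\item any two strings that are each consistent with at least $3m/4-1$ of its examples differ in at most $6W$ places.
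\end{itemize}
Let $d(T)$ be the Hamming distance from $T$ to the set of tuples that are not clear. The learner adds Laplace noise of scale $1/\eps$ to $d(T)$. If the result exceeds $1+\ln(2/\delta)/\eps$ and $T$ is clear, it takes the first string $\hat v$ consistent with at least $3m/4$ examples, and outputs $(i,\hat v_i)$ for a uniform $i$. Otherwise it outputs a fixed hypothesis.

Consider neighbors $T,T'$. If one of them is not clear, both pass the noisy test with probability at most $\delta/4$. If both are clear, their strings $\hat v$ differ in at most $6W$ places, so the laws of $(i,\hat v_i)$ are within total variation distance $6W/k\le\delta$. The noisy test is $(\eps,0)$-private, so the learner is $(\eps,\delta)$-private.

An example from $D_v$ hides all of a given set of $3W$ coordinates with probability at most $e^{-3}<0.05$. By Hoeffding's inequality, except with probability $k^{3W}e^{-0.08m}\le\delta/4$, every such set is hidden by at most $m/4$ examples. In that case, a string consistent with more than $m/4$ examples is within distance $3W$ of $v$. It follows that every tuple within distance $m/4$ of $T$ is clear. The test then fails with probability at most $\delta/4$, and $\hat v_i\ne v_i$ with probability at most $3W/k\le\delta/4$.

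For Part~2, suppose that the learner uses $M<bW/6$ examples. Choose $v$ uniformly. The number of examples that show a given coordinate is binomial with mean below $b/6$, so it exceeds $b$ with probability at most $2^{-b}$. By Lemma~\ref{lem:advins}, with probability at least $1-0.1-0.4-0.1=0.4$ the following all hold: the output is good, no $b$ replacements change it, and every coordinate is shown at most $b$ times.

Fix the coins and the positions of the stars. For each $v$ satisfying these three conditions, let $(i,v_i)$ be the output, and obtain $v'$ by flipping bit $i$. The training sets for $v$ and $v'$ differ in at most $b$ examples. So the output for $v'$ is also $(i,v_i)$, which is not good for $v'$. The map $v\mapsto v'$ is injective, because the output for $v'$ reveals $i$. The failure probability is therefore at least $0.4$, a contradiction.
\end{proof}

\section{Attacks: Poisoning with One Example in the Absence of Privacy}

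In this section we prove Theorem~\ref{thm:inf2}. We analyze one fixed attack, and show that a learner that withstands it can be made private.

\subsection{Definition of the Resampling Attack}

\begin{definition}[Resampling attack]
Given $r$, $T\gets D^m$ and a property $B$, the \emph{resampling attack with pool size $t$} draws $z_1,\dots,z_t\gets D$ independently. It \emph{succeeds} if $L_r(T^{i\gets z_s})\in B$ for some $i\in[m]$ and $s\in[t]$, and in that case it makes this replacement. Otherwise it \emph{fails}.
\end{definition}

The attack is plausible, has budget one, and makes at most $mt$ black-box calls to $L_r$.

\subsection{Turning Resistance to the Attack into Privacy}

\begin{theorem}[From resistance to privacy]\label{thm:attack}
Let $\tau,\gamma\in(0,1)$ and $4\gamma<p\le1$. Let $L$ be a learner with $m$ examples and failure probability at most $\beta$. Put
\[
K=\lceil1/(\tau\gamma^2)\rceil,\qquad t=\lceil m(K+1)/\gamma\rceil,\qquad a=p-4\gamma.
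\]
Suppose that for every $D\in\cD$ and every $B$ with $\Pr[L_r(T)\in B]\le\tau$, the resampling attack with pool size $t$ fails with probability at least $p$. Then for all $\eps\in(0,1]$ and $\delta\in(0,1/2]$, the task has an $(\eps,\delta)$-private learner with failure probability at most $\beta/a+\gamma$ that uses
\[
O\left(\frac m\tau\cdot\frac{\log(1/\delta)}{\eps}\cdot\frac{\log(1/\gamma)}{a\gamma^3}\right)
\]
examples.
\end{theorem}

The theorem follows at once from the next two lemmas.

\begin{lemma}[From resistance to surviving mass]\label{lem:ressur}
Under the hypothesis of Theorem~\ref{thm:attack}, let $j\ge1$ and $M=m+\lceil mKj/\gamma\rceil$. Then $\Ex_{S\gets D^M}\Sur_j(S)\ge a$ for every $D\in\cD$.
\end{lemma}
\begin{proof}
Fix $D$. Draw $S\gets D^M$, the tuple $I$, the coins $r$ and the pool $z_1,\dots,z_t$ independently. Put $T=S_I$, so that $T$ has law $D^m$. For $i\in[m]$, let
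\[
\Lambda_i=\{L_r(T^{i\gets z_s}):s\in[t]\}.
\]

\emph{The lists are often short.} Form a random property $B$ by including each hypothesis independently with probability $\tau\gamma$. By Markov's inequality, $\Pr[L_r(T)\in B]\le\tau$ with probability at least $1-\gamma$ over $B$. Averaged over $B$, the attack therefore fails with probability at least $(1-\gamma)p\ge p-\gamma$. On the other hand, $B$ misses any given set of more than $K$ hypotheses with probability at most $e^{-\tau\gamma K}\le\gamma$. Hence
\begin{equation}\label{eq:short}
\Pr\big[|\Lambda_i|\le K\text{ for all }i\big]\ge p-2\gamma.
\end{equation}

\emph{Short lists contain the true output.} Fix $i$, the coins, and the entries of $T$ other than $T_i$. Placing $T_i,z_1,\dots,z_t$ in position $i$ gives $t+1$ exchangeable outputs. If $|\Lambda_i|\le K$ and $L_r(T)\notin\Lambda_i$, then these outputs take at most $K+1$ values and the first of them occurs only once. In a sequence with at most $K+1$ values, at most $K+1$ entries occur only once. So this event has probability at most $(K+1)/(t+1)\le\gamma/m$. Together with~\eqref{eq:short}, this shows that
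\[
\mathcal G=\big\{|\Lambda_i|\le K\text{ and }L_r(T)\in\Lambda_i\text{ for all }i\big\}
\]
has probability at least $p-3\gamma$.

\emph{An output from a short list survives.} Take the sets $R_h$ from~\eqref{eq:sur}. Fix $i$, and condition on $S$, $r$, the pool, and all entries of $I$ other than $I_i$. This determines $\Lambda_i$ and all the sets $R_h$, while $I_i$ remains uniform on $M-m+1$ indices. If $\mathcal G$ holds and $I_i\in R_{L_r(T)}$, then $|\Lambda_i|\le K$ and $I_i$ lies in $\bigcup_{h\in\Lambda_i}R_h$, a set of size at most $Kj$. This has probability at most $Kj/(M-m+1)\le\gamma/m$. By~\eqref{eq:sur} and a union bound over $i$,
\[
\Ex\Sur_j(S)\ge\Pr[\mathcal G]-\gamma\ge a.\qedhere
\]
\end{proof}

The second lemma randomizes the number of examples that are struck out. Related devices appear in~\cite{FDY22,GKK23}.

\begin{lemma}[From surviving mass to privacy]\label{lem:surdp}
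Let $L$ be a learner with $m$ examples, let $M\ge m$, and put $J=\lceil\ln(1/\delta)/\eps\rceil$.
\begin{enumerate}
\item There is an $(\eps,\delta)$-private algorithm $Q$ from $\cZ^M$ to $\cH\cup\{\bot\}$ such that, for all $S$ and $h$,
\[
\tfrac12w_S^J(h)\le\Pr[Q(S)=h]\le\tfrac12w_S^0(h).
\]
\item Suppose that $L$ has failure probability at most $\beta$, and that $\Ex_{S\gets D^M}\Sur_J(S)\ge a>0$ for all $D\in\cD$. Then for every $\gamma\in(0,1)$ there is an $(\eps,\delta)$-private learner with $M\lceil(2/a)\ln(1/\gamma)\rceil$ examples and failure probability at most $\beta/a+\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be the distribution on $\{0,\dots,J\}$ with $\pi_j$ proportional to $e^{\eps j}$. Then $\pi_0\le e^{-\eps J}\le\delta$. Put $\bar w_S=\sum_j\pi_jw_S^j$ and $Z_S=\sum_h\bar w_S(h)\le1$. The algorithm $Q$ outputs $h$ with probability $\bar w_S(h)/2$, and $\bot$ with probability $1-Z_S/2$. The stated bounds hold because the weights decrease with $j$.

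For neighbors $S,S'$, Lemma~\ref{lem:nest} gives
\begin{equation}\label{eq:shift}
\bar w_S\le\pi_0w_S^0+\sum_{j=1}^J\pi_jw_{S'}^{j-1}\le\delta w_S^0+e^\eps\bar w_{S'}.
\end{equation}
Hence $\Pr[Q(S)\in B]\le e^\eps\Pr[Q(S')\in B]+\delta/2$ for every $B\subseteq\cH$. Exchanging $S$ and $S'$ in~\eqref{eq:shift} and summing over $h$ gives $Z_{S'}-Z_S\le e^\eps-1+\delta$. Since $\Pr[Q(S')=\bot]\ge1/2$, we get
\[
\Pr[Q(S)=\bot]\le\Pr[Q(S')=\bot]+\frac{e^\eps-1+\delta}2\le e^\eps\Pr[Q(S')=\bot]+\frac\delta2.
\]
Adding the two bounds proves Part~1.

For Part~2, run $Q$ on $\lceil(2/a)\ln(1/\gamma)\rceil$ disjoint batches. Return the first output other than $\bot$, or a fixed hypothesis if there is none. This is $(\eps,\delta)$-private. The runs are independent and identically distributed. Each returns a hypothesis with probability at least $a/2$, and returns one that is not good with probability at most $\beta/2$. So all runs return $\bot$ with probability at most $\gamma$, and the first hypothesis returned fails to be good with probability at most $\beta/a$.
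\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Apply Lemma~\ref{lem:ressur} with $j=J$, and then Part~2 of Lemma~\ref{lem:surdp}.
\end{proof}

\subsection{The Sample Complexity of Immunity}

Fix $\gamma\in(0,1/100]$. In this subsection, hidden constants depend only on $\gamma$. Let $\Priv(\beta)$ be the least $n$ for which the task has a $(1,\gamma/n)$-private learner with $n$ examples and failure probability at most $\beta$. If there is none, let $\Priv(\beta)=\infty$.

\begin{corollary}[Immunity costs as much as privacy]\label{cor:main}
The following hold for every task.
\begin{enumerate}
\item {\bf Upper bound.} If $\Priv(\beta)<\infty$, then for every $b$ some learner with $O(b\cdot\Priv(\beta))$ examples has failure probability at most $\beta+2\gamma$ and $\Adv_b\le2\gamma$.
\item {\bf Lower bound.} If some learner with $m$ examples has failure probability at most $\beta$ and $\Advp_1\le\gamma$, then $\Priv(\beta+7\gamma)=O(m\log(2m))$.
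\item {\bf Amplification by one example.} Let $L$ be any learner with $m$ examples and failure probability at most $\beta$, and let $2\le n\le\Priv(3\beta+\gamma)$ be finite. There are $D\in\cD$ and $B$ with $\Pr[L_r(T)\in B]=O((m/n)\log n)$ for which the resampling attack, with pool size $O(m+n)$, succeeds with probability above $1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part~1 is Theorem~\ref{thm:defense}.

For Part~2, the hypothesis of Theorem~\ref{thm:attack} holds with $\tau=\gamma$ and $p=1-2\gamma$, so $a=1-6\gamma$. Take $\eps=1$ and $\delta=c/m^2$ for a small constant $c$. The resulting learner uses $M=O(m\log(m^2/c))$ examples, and $\delta\le\gamma/M$ if $c$ is small enough. Its failure probability is at most $\min\{1,\beta/a\}+\gamma\le\beta+7\gamma$.

For Part~3, let $\tau=C(m/n)\ln n$ for a large constant $C$. If $\tau\ge1$, take $B=\cH$. Otherwise, suppose that no $D$ and $B$ have the stated properties. Apply Theorem~\ref{thm:attack} with $p=1/2$, $\eps=1$ and $\delta=\gamma/n$. It gives a $(1,\gamma/n)$-private learner with fewer than $n$ examples and failure probability at most $\beta/0.46+\gamma\le3\beta+\gamma$. This contradicts $n\le\Priv(3\beta+\gamma)$.
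\end{proof}

The same lemmas show that each of the two notions can be strengthened at linear cost.

\begin{corollary}[Amplifying the guarantees]\label{cor:boost}
Let $L$ use $m$ examples and have failure probability at most $\beta$.
\begin{enumerate}
\item {\bf From one poisoned example to $b$.} If $\Advp_1(L)\le\gamma$, then for every $b$ some learner with $O(bm)$ examples has $\Adv_b\le6\gamma$ and failure probability at most $\beta+6\gamma$.
\item {\bf From weak privacy to strong privacy.} If $L$ is $(1,\gamma/m)$-private, then for all $\eps\in(0,1]$ and $\delta\in(0,1/2]$ some $(\eps,\delta)$-private learner with $O(m\log(1/\delta)/\eps)$ examples has failure probability at most $\beta+3\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
For Part~1, use Lemma~\ref{lem:ressur} with $\tau=\gamma$, $p=1-2\gamma$ and $j=2b$, followed by Lemma~\ref{lem:clock}. For Part~2, use Lemma~\ref{lem:dpsur} with $j=J$ and $M=m+\lceil3Jm/\gamma\rceil$, followed by Lemma~\ref{lem:surdp} with $a=1-2\gamma$.
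\end{proof}

The reduction of $\delta$ in~\cite{BGH23} passes through replicability, and so it squares $m$. Part~2 avoids this loss.

\section{PAC Learning: The Optimal Advantage of the Adversary}

We now return to the classification setting of~\cite{MDM19}. Let $\cC$ be a class of binary concepts on a countable domain, and fix $0<\alpha\le1/32$ and $0<\beta\le1/10$. The family $\cD$ consists of all distributions on examples that are labeled by a concept in $\cC$. A hypothesis is good if its error is at most $\alpha$. A \emph{PAC learner} is a learner with failure probability at most $\beta$, and it may use any countable set of classifiers as its hypotheses.

Call $\cC$ \emph{nontrivial} if two of its concepts agree at one point and differ at another. A learner \emph{has $N$ seeds} if $r$ is uniform on $[N]$. Thus $N=1$ means that it is deterministic, and we let $N=\infty$ stand for arbitrary coins. The Littlestone dimension enters only through the following two known results.

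\begin{lemma}[\cite{ALMM19}]\label{lem:almm}
There is a constant $c>0$ such that, if $\cC$ has infinite Littlestone dimension, no $(0.1,c/(m^2\log m))$-private learner with $m\ge2$ examples achieves error at most $1/16$ with probability at least $15/16$ on every $D\in\cD$.
\end{lemma}

\begin{lemma}[\cite{BLM20}]\label{lem:blm}
If $\cC$ has finite Littlestone dimension and $\alpha'>0$, there are $m_0$, $\rho>0$ and a randomized algorithm $G$ with the following property. For every $D\in\cD$, some classifier $h^*$ with error at most $\alpha'$ satisfies $\Pr_{T\gets D^{m_0}}[G(T)=h^*]\ge\rho$.
\end{lemma}

\begin{theorem}[Poisoning PAC learners]\label{thm:pac}
Let $\cC$ be nontrivial.
\begin{enumerate}
\item {\bf Infinite Littlestone dimension.} Every PAC learner $L$ satisfies $\Advp_1(L)\ge1-\beta$.
\item {\bf Finite Littlestone dimension.} For all sufficiently large $m$, all $1\le b\le m$ and all $1\le N\le\infty$, the infimum of $\Adv_b(L)$ over PAC learners with $m$ examples and $N$ seeds is
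\[
\Theta\left(\frac1N\min\Big\{1,\frac b{\sqrt m}\Big\}+\frac bm\right).
\]
The constants and the threshold on $m$ depend only on $\cC,\alpha,\beta$. The lower bound is achieved by a plausible adversary whose goal is an error on one fixed test point.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Suppose that $\Advp_1(L)<1-\beta$. For small enough $\tau$ and $\gamma$, the hypothesis of Theorem~\ref{thm:attack} holds with $p=1-\tau-\Advp_1(L)$ and $a=p-4\gamma>\beta$. For every $\delta\le1/2$, Lemma~\ref{lem:ressur} and Part~1 of Lemma~\ref{lem:surdp} give a $(0.1,\delta)$-private algorithm with $O(\log(1/\delta))$ examples that returns a good hypothesis with probability at least $(a-\beta)/2$. Here constants depend on $L$ but not on $\delta$.

Run this algorithm on a constant number of disjoint batches, and choose among its outputs with the exponential mechanism~\cite{MT07} on a further batch of constant size. The result is $(0.1,\delta)$-private, and it has error at most $\alpha+1/32\le1/16$ with probability at least $15/16$. It still uses $O(\log(1/\delta))$ examples, which contradicts Lemma~\ref{lem:almm} for small $\delta$.

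\medskip\noindent\emph{Part 2, upper bound.} We combine Lemma~\ref{lem:blm} with a random voting threshold, as in the heavy-hitters algorithm of~\cite{ILPS22}. Take $\alpha'=\alpha/4$. From a batch of constant size, form a list deterministically as follows. Start with the classifiers that $G$ outputs with probability at least $\rho/2$ on the first $m_0$ examples. Keep those whose empirical error on the remaining examples is at most $\alpha/2$.

Let $q_h$ be the probability that $h$ is listed. The list has at most $2/\rho$ members, and $h^*$ passes the first step with probability at least $\rho/2$. For a large enough constant batch size, we therefore have
\[
\sum_hq_h\le2/\rho,\qquad q_{h^*}\ge\rho/4,\qquad q_h\le\rho/16\text{ for every $h$ that is not good}.
\]
Only countably many classifiers are ever listed, and we fix an enumeration of them.

Split the training set into $u=\Theta(m)$ batches, and let $V_h$ be the number of lists that contain $h$. It is binomial with parameters $u$ and $q_h$, and the adversary changes it by at most $b$. Put $N'=\min\{N,\lfloor\sqrt u\rfloor\}$ and $\Delta=\lfloor\rho u/(32N')\rfloor$. Use the seed to choose $s\in\{0,\dots,N'-1\}$ so that each value has probability at most $2/N'$. The learner outputs the first $h$ with
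\[
V_h\ge t_s:=\lceil\rho u/8\rceil+s\Delta,
\]
or a fixed classifier if there is none. For large $m$, all thresholds lie in $[\rho u/8,3\rho u/16]$.

By Chebyshev's inequality and the bound on $\sum_hq_h$, the following hold except with probability $O(1/u)$:
\begin{itemize}
\item every $h$ with $q_h\le\rho/16$ has $V_h<3\rho u/32$;
\item every $h$ with $q_h\ge\rho/4$ has $V_h\ge7\rho u/32$.
\end{itemize}
On this event the output is good, so we have a PAC learner for large $m$.

If $b>\rho u/32$, the claimed bound is trivial. Otherwise, on the same event, the output can change only if $|V_h-t_s|\le b$ for one of the at most $32/\rho^2$ classifiers with $\rho/16<q_h<\rho/4$. Fix such an $h$. The probability mass function of $V_h$ is unimodal with maximum $O(1/\sqrt u)$. So its sum along any arithmetic progression of step $\Delta$ is at most $O(1/\sqrt u)+1/\Delta$. Also, at most $1+2b/\Delta$ thresholds lie within $b$ of any one value. Together these give
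\[
\sum_{s=0}^{N'-1}\Pr[|V_h-t_s|\le b]=O\big(\min\{1,b/\sqrt u\}+b/\Delta\big).
\]
Multiplying by $2/N'$, we find that $\Ins_b=O(\min\{1,b/\sqrt u\}/N'+b/u)$. If $N'<N$, the first term is itself $O(b/u)$. This proves the upper bound.

\medskip\noindent\emph{Part 2, lower bound.} Take two concepts that agree at $x'$ and differ at $x$. The training set $T_0$ made of $m$ labeled copies of $x'$ is the same for both. So for one of the concepts, call it $c$, the property $B=\{h:h(x)\ne c(x)\}$ satisfies $\Pr_r[L_r(T_0)\in B]\ge1/2$. Let $D_q$ give mass $q$ to $(x,c(x))$ and mass $1-q$ to $(x',c(x'))$. If $q>\alpha$, no member of $B$ is good for $D_q$.

For finite $N$, let $f_r(q)=\Pr_{T\gets D_q^m}[L_r(T)\in B]$. We have $\Ex_rf_r(0)\ge1/2$ and $\Ex_rf_r(1)\le\beta$. So some seed has $f_r(0)=1$ and $f_r(1)=0$, and by continuity $f_r(q)=1/2$ for some $q\in(0,1)$. Applying Lemma~\ref{lem:blow} to this seed gives
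\[
\Advp_b(L)\ge\frac1N\min\Big\{\frac14,\frac{3b}{32\sqrt{m+1}}\Big\}.
\]

For the other term, change the entries of $T_0$ to $(x,c(x))$ one at a time in a uniformly random order, obtaining $T_0,T_1,\dots,T_m$. For uniform $j\in\{0,\dots,m\}$, the law of $T_j$ is $\int_0^1D_q^m\,dq$. Let $Y$ be the number of indices $j$ with $L_r(T_j)\notin B$. Then $\Ex Y/(m+1)\ge1-\alpha-\beta$.

If $L_r(T_0)\in B$, each of the first $\min\{b,Y\}$ such indices comes at most $b$ steps after an index whose output is in $B$. Since $\min\{b,Y\}\ge bY/(m+1)$, the plausible advantage for $B$, averaged over $q\in(0,1)$, is at least
\[
\frac b{m+1}\,\Ex\Big[\frac Y{m+1}\cdot\mathbf 1\{L_r(T_0)\in B\}\Big]\ge\frac b{m+1}\Big(\frac12-\alpha-\beta\Big)\ge\frac b{3(m+1)}.
\]
The larger of the two lower bounds is at least half of their sum.
\end{proof}

\begin{thebibliography}{CKMW25}\small

\bibitem[AGK76]{AGK76} R.~Ahlswede, P.~G\'acs, and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 34:157--177, 1976.

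\bibitem[ALMM19]{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[AUZ23]{AUZ23} H.~Asi, J.~Ullman, and L.~Zakynthinou. From robustness to privacy and back. In \emph{ICML}, 2023.

\bibitem[BEK02]{BEK02} N.~Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2):255--275, 2002.

\bibitem[BGH$^+$23]{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023. arXiv:2303.12921.

\bibitem[BHQS21]{BHQS21} A.~Blum, S.~Hanneke, J.~Qian, and H.~Shao. Robust learning under clean-label attack. In \emph{COLT}, 2021. arXiv:2103.00671.

\bibitem[BLM20]{BLM20} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

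\bibitem[BNS13]{BNS13} N.~Buchbinder, J.~Naor, and R.~Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In \emph{STOC}, 2013.

\bibitem[CKMW25]{CKMW25} B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv preprint, 2025.

\bibitem[DL09]{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[EMM20]{EMM20} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In \emph{SODA}, 2020. arXiv:1907.05401.

\bibitem[FDY22]{FDY22} J.~Fang, W.~Dong, and K.~Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In \emph{CCS}, 2022.

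\bibitem[GKK$^+$23]{GKK23} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, and C.~Zhang. User-level differential privacy with few examples per user. In \emph{NeurIPS}, 2023.

\bibitem[GKM21]{GKM21} J.~Gao, A.~Karbasi, and M.~Mahmoody. Learning and certification under instance-targeted poisoning. In \emph{UAI}, 2021. arXiv:2105.08709.

\bibitem[HKM$^+$22]{HKM22} S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran. On optimal learning under targeted data poisoning. In \emph{NeurIPS}, 2022. arXiv:2210.02713.

\bibitem[HKMN23]{HKMN23} S.~Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan. Robustness implies privacy in statistical estimation. In \emph{STOC}, 2023.

\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

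\bibitem[KKMV23]{KKMV23} A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas. Statistical indistinguishability of learning algorithms. In \emph{ICML}, 2023.

\bibitem[LF21]{LF21} A.~Levine and S.~Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In \emph{ICLR}, 2021.

\bibitem[MDM19]{MDM19} S.~Mahloujifar, D.~I. Diochnos, and M.~Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In \emph{AAAI}, 2019. arXiv:1809.03063.

\bibitem[MM19]{MM19} S.~Mahloujifar and M.~Mahmoody. Can adversarially robust learning leverage computational hardness? In \emph{ALT}, 2019. arXiv:1810.01407.

\bibitem[MPX13]{MPX13} G.~Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

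\bibitem[MZH19]{MZH19} Y.~Ma, X.~Zhu, and J.~Hsu. Data poisoning against differentially-private learners: Attacks and defenses. In \emph{IJCAI}, 2019.

\bibitem[Tal95]{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\bibitem[TS13]{TS13} A.~Thakurta and A.~Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In \emph{COLT}, 2013.

\end{thebibliography}

\appendix
\section{Expansion of Product Spaces under Small Budgets}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
Let $\theta_0=1/2$ and $\theta_m=\theta_{m-1}-\theta_{m-1}^3$. We show by induction on $m$ that every set $A$ of measure $a$ under $\mu=D^m$ satisfies
\begin{equation}\label{eq:step}
\mu(A_1)\ge a+\theta_m\,a(1-a).
\end{equation}
For $m=0$ we have $a\in\{0,1\}$, and there is nothing to prove.

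For the inductive step, put $\theta=\theta_{m-1}$, $F(y)=y+\theta y(1-y)$ and $g=\theta a(1-a)$. Let $a_z$ be the measure of the section of $A$ with last coordinate $z$, so that $\Ex_{z\gets D}a_z=a$. The section of $A_1$ at $z$ contains the expansion of the section of $A$ at $z$, and it also contains every other section of $A$. Its measure is therefore at least $\max\{F(a_z),\max_{z'}a_{z'}\}$.

If some $a_{z'}\ge a+g$, then~\eqref{eq:step} follows. Otherwise, we claim that for every $z$,
\[
\max\{F(a_z),a\}\ge F(a)+F'(a)(a_z-a)-4\theta g^2.
\]
If $|a_z-a|\le2g$, this follows from the Taylor expansion of the quadratic $F$. If $a_z<a-2g$, the right side is at most $a$, because $F(a)=a+g$ and $F'(a)\ge1/2$. Averaging over $z$ and using $a(1-a)\le1/4$ gives
\[
\mu(A_1)\ge a+g-4\theta g^2\ge a+(\theta-\theta^3)\,a(1-a),
\]
which proves~\eqref{eq:step}.

Since $(1-y)^{-2}\le1+4y$ for $y\in[0,1/4]$, we have $\theta_m^{-2}\le\theta_{m-1}^{-2}+4$, and so $\theta_m\ge1/(2\sqrt{m+1})$. As long as the measure of a set lies in $[1/2,3/4]$, one step of expansion therefore adds at least $3/(32\sqrt{m+1})$ to it. Applying this $b$ times proves the lemma.
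\end{proof}

\end{document}
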